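# Minimum Description Length Boolean Matrix Factorization Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Minimum Description Length (MDL) principle selects a Boolean matrix factorization by counting the bits needed for the factors and for the errors. Miettinen and Vreeken proposed six encodings for this purpose. They proved that one of them is NP-hard to minimize exactly when one factor matrix is given.

We treat the unrestricted problem, in which both factor matrices and the model order are free. For all six encodings and every $\varepsilon>0$, the shortest description of an $n$-by-$n$ matrix cannot be approximated within $n^{1/2-\varepsilon}$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. When one factor matrix is given, all six encodings are NP-hard to approximate within $2^{(\log nm)^{1-\varepsilon}}$ on $n$-by-$m$ data.

**Keywords**

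Boolean Matrix Factorization, Minimum Description Length Principle, Model Selection, Hardness of Approximation

## 1 Introduction

A binary table is often summarized by a few overlapping groups of rows and columns. Boolean matrix factorization (BMF) makes this precise: each factor is one group, and the union of the groups should be close to the data. More factors fit better, and so fit has to be weighed against complexity.

Miettinen and Vreeken (2012) do this with the MDL principle. They give six ways to encode a factorization together with its errors, and they recommend the one called Typed XOR DtM. They also ask whether such practical encodings are hard to minimize. Their Theorem 2 is a partial answer: under the Naïve Indices encoding, it is NP-hard to find the best right factor matrix for a given left one. That result leaves open the other five encodings, the problem with both factor matrices free, and the possibility of good approximations.

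In this paper we address all three. Under each encoding it is NP-hard, by randomized reductions, to distinguish $n$-by-$n$ matrices that have an error-free description of $n^{1+\varepsilon}$ bits from matrices whose every description takes $n^{3/2-\varepsilon}$ bits. The lower bound holds for any number of factors and for errors of both types. We also strengthen the theorem of Miettinen and Vreeken in its own setting, by a deterministic reduction.

Sections 2 and 3 cover earlier work and notation. Section 4 recalls the encodings, states the main theorem, and proves the lower bound on description length that it needs. Section 5 gives the reduction, and Section 6 treats a given factor matrix. Sections 7 and 8 discuss the results and conclude.

## 2 Related Work

Miettinen and Neumann (2020) survey BMF, including the heuristics that optimize description length. We know of no earlier hardness result for the unrestricted problem under the six encodings.

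Boolean rank is NP-hard to compute (Orlin, 1977) and to approximate within $n^{1-\varepsilon}$ (Chalermsook et al., 2014). Exact covers of least total size are also NP-hard to find (see Esmailpour et al., 2026). These results forbid errors, and they do not transfer to MDL. If the difficulty of an instance lies in $n$ entries, an encoding can list those entries as errors in $O(n\log n)$ bits.

Our proof passes through the problem of finding large all-1 submatrices, or bicliques. Khot (2006) proved polynomial inapproximability for it, assuming that NP has no randomized subexponential algorithms. Manurangsi (2017) obtained the factor $n^{1-\varepsilon}$ from the Small Set Expansion Hypothesis. Section 5.3 uses the idea of Khot's quasi-random PCP in a consistency graph like that of Feige et al. (1996).

Sections 5.1 and 5.2 follow the plan of a recent manuscript on sparsest cut (OpenAI, 2026). From it we take the encoding of a table by minors, the rank-one directions obtained from algebraic curves, the correction along most directions, and the use of mixing parity queries. We claim no novelty for these ideas, and we prove the versions we need. The correction argument is also related to those of Rubinfeld and Sudan (1996) and Dinur et al. (2022), and the vanishing test to that of Ben-Sasson and Sudan (2008).

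Section 5.5 uses randomized products (Berman and Schnitger, 1992), covering by a distribution of solutions (Feige and Kilian, 1998), and an induction in the style of Talagrand (1995). Section 4.3 adapts the untouched-submatrix argument from matrix rigidity (Shokrollahi et al., 1997).

## 3 Notation

For a Boolean matrix $\mathbf A$, we write $|\mathbf A|$ for its number of 1s, $\overline{\mathbf A}$ for its entrywise complement, and $\operatorname{rank}_B(\mathbf A)$ for its Boolean rank. The Boolean product is $\circ$, and entrywise exclusive or is $\oplus$.

A *tile* is an all-1 submatrix, possibly empty. The Boolean rank is thus the least number of tiles that cover the 1s. An *$(a,b)$-tile* contains at least a fraction $a$ of the rows and at least a fraction $b$ of the columns. The *area* of a tile is the fraction of all entries that it contains. A matrix is *$\Delta$-coverable* if some distribution on its tiles covers each 1 with probability at least $1/\Delta$.

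Lists may have repetitions. Random choices, expectations and $L_2$ norms use the uniform measure. The distance between two functions is the fraction of points where they differ. We write $\log$ for $\log_2$.

## 4 MDL for BMF

### 4.1 The encodings, a brief primer

Let $\mathbf A$ be $n$-by-$m$ with $n,m\ge2$. A factorization of order $k$ consists of a matrix $\mathbf B$ with columns $\mathbf b_1,\dots,\mathbf b_k$ and a matrix $\mathbf C$ with rows $\mathbf c_1,\dots,\mathbf c_k$. Put $\mathbf P=\mathbf B\circ\mathbf C$ and $\mathbf E=\mathbf A\oplus\mathbf P$.

A binary string of length $v$ with $w$ ones costs either
$$w\log\frac vw+(v-w)\log\frac v{v-w}\qquad\text{or}\qquad\log\binom vw$$
bits, the latter in the data-to-model (DtM) variants. Both costs vanish on constant strings. Both lie between $\min(w,v-w)$ and $\min(v,w\log(ev))$.

The description length $L(\mathbf A,\mathbf B,\mathbf C)$ includes $O(\log nm)$ bits for dimensions and counts. Each factor adds $\log nm$ bits and the costs of the strings $\mathbf b_i$ and $\mathbf c_i$. The errors are charged as follows.

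- *Naïve Factors* and *Naïve Indices* pay between $\log nm$ and $\log nm+3$ bits for each 1 of $\mathbf E$.
- *Naïve XOR* and *Naïve XOR DtM* send $\mathbf E$ as one string.
- *Typed XOR* and *Typed XOR DtM* send $\mathbf E$ as two strings, one for the entries where $\mathbf P$ is 1 and one for the rest.

All terms are non-negative, and an empty string is charged nothing.

*Example 1.* If $\mathbf P=\overline{\mathbf A}$, then every entry is an error. Yet $\mathbf E$ is constant, so the XOR encodings send it almost for free. A lower bound must therefore exclude good factorizations of the complement too. ◊

Let $\operatorname{mn}(\mathbf b)$ be the smaller of the number of 0s and the number of 1s in $\mathbf b$, and let
$$d(\mathbf A,\mathbf P)=\min\{|\mathbf A\oplus\mathbf P|,\ |\overline{\mathbf A}\oplus\mathbf P|,\ |\mathbf A|,\ |\overline{\mathbf A}|\}.$$

**Lemma 1.** *Each of the six encodings satisfies*
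$$\sum_{i=1}^k\bigl(\operatorname{mn}(\mathbf b_i)+\operatorname{mn}(\mathbf c_i)\bigr)+d(\mathbf A,\mathbf P)\ \le\ L(\mathbf A,\mathbf B,\mathbf C)\ \le\ O\bigl(k(n+m)+(|\mathbf E|+1)\log nm\bigr).$$

*Proof.* Apply the bounds on the cost of a string. In the typed encodings, the two error strings cost at least the number of changes needed to make $\mathbf A$ constant on the 1s of $\mathbf P$ and constant on its 0s. This number is $d(\mathbf A,\mathbf P)$. In the other encodings the errors cost at least $\min(|\mathbf E|,nm-|\mathbf E|)\ge d(\mathbf A,\mathbf P)$. □

### 4.2 Computational Complexity

**Problem 1 (MDL-BMF).** Given $\mathbf A$, find a factorization of any order $k\le\min(n,m)$ that minimizes $L(\mathbf A,\mathbf B,\mathbf C)$. We denote the minimum by $L^*(\mathbf A)$.

A linear approximation factor is easy to reach.

**Proposition 1.** *On $n$-by-$n$ matrices, Problem 1 has a polynomial-time $O(n)$-approximation.*

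*Proof.* Take an optimal factorization. Discard the rows that hold the minority value of some $\mathbf b_i$, and those that contain an entry counted by $d(\mathbf A,\mathbf P)$. By Lemma 1, at most $L^*(\mathbf A)$ rows are discarded, and the remaining rows of $\mathbf A$ are identical. So using one factor for each distinct row costs $O(nL^*(\mathbf A))$ bits. □

Our main result is that a polynomial factor cannot be avoided.

**Theorem 1.** *Fix any of the six encodings and any $0<\varepsilon<1/4$. It is NP-hard, under randomized polynomial-time reductions, to distinguish the following cases for an $n$-by-$n$ Boolean matrix $\mathbf A$:*

1. *$\operatorname{rank}_B(\mathbf A)\le n^\varepsilon$, and an exact factorization has description length at most $n^{1+\varepsilon}$;*
2. *every factorization, of any order and with any errors, has description length at least $n^{3/2-\varepsilon}$.*

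*Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Problem 1 has no polynomial-time $n^{1/2-\varepsilon}$-approximation for any $\varepsilon>0$.*

### 4.3 Matrices without Short Descriptions

For an $N$-by-$N$ matrix $\mathbf Z$, define the square matrices of orders $2N$ and $4N$
$$\mathbf Z'=\begin{pmatrix}\mathbf Z&0\\0&0\end{pmatrix},\qquad\mathbf A(\mathbf Z)=\begin{pmatrix}\mathbf Z'&0\\0&\overline{\mathbf Z'}\end{pmatrix}.$$
The padding in $\mathbf Z'$ rules out cheap, almost full factors. The second block deals with Example 1. Covering the blocks separately gives
$$\operatorname{rank}_B(\mathbf A(\mathbf Z))\le\operatorname{rank}_B(\mathbf Z)+\operatorname{rank}_B(\overline{\mathbf Z})+2.\tag{4.1}$$

**Lemma 2.** *Suppose that $|\mathbf Z|\ge pN^2>0$ and that $\mathbf Z$ has no $s$-by-$s$ tile. Then every factorization of $\mathbf A(\mathbf Z)$ has description length $L\ge pN^{3/2}/(16s)$.*

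*Proof.* We may assume $L<pN^2/8$. Both $\mathbf A(\mathbf Z)$ and its complement contain $\mathbf Z'$, so each has more than $L$ ones. By Lemma 1, $\mathbf P$ differs from one of them in at most $L$ entries. Hence some block of $\mathbf P$ differs from $\mathbf Z'$ in at most $L$ entries, which we call *wrong*.

Let $D=4L/(pN)<N/2$. Call a row or column of the block *light* if it has at most $D$ wrong entries. At most $pN/4$ rows and $pN/4$ columns are not light. Therefore $\mathbf P$ covers at least $pN^2/2-L\ge pN^2/4$ ones of $\mathbf Z$ that lie in a light row and a light column.

Consider a factor $(\mathbf b,\mathbf c)$ that covers such a 1. Let $X$ and $Y$ be its light rows and light columns within $\mathbf Z$. Every 0 of $\mathbf Z'$ that the factor covers is wrong. Since it contains a light column, it contains at most $D<N/2$ of the $N$ padding rows. Thus $\operatorname{mn}(\mathbf b)\ge|X|/2$, and likewise $\operatorname{mn}(\mathbf c)\ge|Y|/2$.

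Any $s$ rows of $X$ have 0s in at most $sD$ columns of $Y$. As there is no $s$-by-$s$ tile, $\min(|X|,|Y|)<s(D+1)$. Hence
$$|X||Y|\le2s(D+1)\bigl(\operatorname{mn}(\mathbf b)+\operatorname{mn}(\mathbf c)\bigr).$$
Summing over these factors and using Lemma 1,
$$\frac{pN^2}4\le2s(D+1)L=\frac{8sL^2}{pN}+2sL.$$
One of the last two terms is at least $pN^2/8$. So $L\ge pN^{3/2}/(8\sqrt s)$ or $L\ge pN^2/(16s)$, and either bound suffices. □

## 5 The Reduction

We reduce from graph 3-colouring. A colourable graph should give a dense $\mathbf Z$ such that $\mathbf Z$ and $\overline{\mathbf Z}$ have low Boolean rank. Any other graph should give a $\mathbf Z$ without large tiles. We first build a verifier, then derive a small gap in tile size, widen the gap, and finally turn one large tile into a complete cover.

### 5.1 Testing along Lines

We need one fact about algebraic-geometry codes.

**Theorem 2** (Garcia and Stichtenoth, 1996; Shum et al., 2001; in this form, OpenAI, 2026). *Fix $\lambda'>0$ and a sufficiently large power $q$ of 4. Given $d$, one can compute in time $2^{O(d)}$ a list of $O(d)$ vectors in $\mathbb F_q^d$ that contains the standard basis and has the following property. Every quadratic form vanishes either on the whole list or on at most a fraction $\lambda'$ of it.*

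To derive this form, take a curve of the Garcia–Stichtenoth tower with $\nu=\Theta(d)$ evaluation points and genus at most $\nu/(\sqrt q-1)$. Its one-point code of degree $\lfloor\lambda'\nu/2\rfloor$ is computable in polynomial time, and has dimension at least $\lambda'\nu/4\ge d$. A nonzero sum of products of two codewords has at most $\lambda'\nu$ zeros. The list consists of the columns of a systematic generator matrix of a $d$-dimensional subcode.

From now on $\lambda=2^{-60}$, and $F=\mathbb F_q$ is a fixed field with $q\ge2^{100}$ for which Theorem 2 holds with $\lambda'=\lambda/2$.

A list of *directions* in a finite $F$-vector space is *$\lambda$-spread* if every nonzero linear form vanishes on at most a fraction $\lambda$ of the list. For a real function $e$, let $T_ve(x)=\mathbb E_{t\in F}\,e(x+tv)$. The operator $T_v$ keeps the additive characters whose linear form vanishes at $v$, and annihilates the others. So a $\lambda$-spread list satisfies
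$$\mathbb E_v\langle e,T_ve\rangle=\mathbb E_v\|T_ve\|_2^2\le(\mathbb Ee)^2+\lambda\,\mathbb Ee^2.\tag{5.1}$$

A function $f$ with values in $F^r$ has *degree $D$ along $v$* if $t\mapsto f(x+tv)$ is a polynomial of degree at most $D$ for every $x$.

**Lemma 3.** *Let $J$ consist of at least half of a $\lambda$-spread list.*

*(a) If $f$ has degree 17 along every $v\in J$ and vanishes on more than half of the points, then $f=0$.*

*(b) Let $D\le15$ and $\tau\le\lambda/4$. Suppose that, for each $v\in J$, $f$ is within distance $\tau$ of a function of degree $D$ along $v$. Then $f$ is within distance $3\tau$ of a single function of degree $D$ along all $v\in J$.*

*Proof.* The list $J$ is $2\lambda$-spread.

(a) Let $e$ be the indicator of the support of $f$, with mean $\sigma>0$. On the support, $T_ve\ge1-17/q$. By (5.1), $(1-17/q)\sigma\le\sigma^2+2\lambda\sigma$, and so $\sigma>1/2$.

(b) Obtain $f_v$ by replacing $f$, on each line in direction $v$, by a nearest polynomial of degree at most $D$. Let $e_v$ be the indicator of $f\ne f_v$, and put $\Phi(f)=\mathbb E_{v\in J}\mathbb Ee_v$. We first show how to halve $\Phi$, assuming only that $\mathbb Ee_v\le\lambda$ for all $v\in J$.

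Let $c=1/400$. We claim that $f_v(x)=f_{v'}(x)$ whenever the four numbers
$$T_vT_{v'}e_v(x),\qquad T_vT_{v'}e_{v'}(x),\qquad T_ve_{v'}(x),\qquad T_{v'}e_v(x)$$
are at most $c$. View all functions on the grid $x+sv+tv'$, where a row has fixed $t$. Then $f_v$ is polynomial on rows, $f_{v'}$ is polynomial on columns, and they differ on at most a fraction $2c$ of the grid. Take the $D+1$ rows with the fewest differences. Interpolate $f_v$ on them by a polynomial $\pi(s,t)$ of degree at most $D$ in each variable.

On all but a fraction $32c$ of the columns, $\pi$ equals $f_{v'}$. Hence $\pi$ is within $33c$ of $f$ on the row $t=0$. Also, $\pi$ is within $34c$ of $f_v$ on the grid, so it equals $f_v$ on all but a fraction $68c$ of the rows. Hence $\pi$ is within $69c$ of $f$ on the column $s=0$. Since $69c<1/4$, the polynomial $\pi$ restricts to the unique nearest polynomial on both of these lines. Thus $f_v(x)=\pi(0,0)=f_{v'}(x)$, as claimed.

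The operators $T_v$ commute and do not increase norms. By (5.1), each of the four numbers has mean square at most $3\lambda\Phi(f)$ over $x$ and $v,v'\in J$. Therefore
$$\Pr[f_v(x)\ne f_{v'}(x)]\le12\lambda c^{-2}\Phi(f)\le\Phi(f)/2.$$
So some $g=f_v$ has average distance at most $\Phi(f)/2$ from the functions $f_{v'}$. Then $\Phi(g)\le\Phi(f)/2$, and $g$ is within $3\Phi(f)/2$ of $f$.

Now iterate. The total distance moved is at most $3\tau$, so $\mathbb Ee_v\le4\tau\le\lambda$ holds throughout. As $\Phi$ takes finitely many values, it reaches 0. □

### 5.2 A Verifier for 3-Colouring

We use the linearity test of Blum et al. (1993). If a map between finite abelian groups violates additivity on a fraction $\rho<1/6$ of the pairs, then it is within distance $2\rho$ of a homomorphism.

**Lemma 4.** *There are constants $Q$ and $\eta>0$ with the following property. From a graph $G$ one can construct, in polynomial time, an $F$-vector space $V$ of polynomial size, a $\lambda$-spread list in $V$, and a verifier. The verifier chooses one of polynomially many runs and reads $Q$ entries of a table $\Pi:V\to F$, each at a uniformly distributed point. Moreover:*

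1. *if $G$ is 3-colourable, some table of degree 16 along all listed directions is always accepted;*
2. *otherwise, every table is rejected with probability at least $\eta$.*

*Proof.* Add isolated vertices so that the vertex set is $\{0,1\}^d$, with $d$ logarithmic in the size of $G$.

*Spaces.* For $u$ in the list of Theorem 2, form the matrix $v=uu^{\mathsf T}$. Let $W$ be the span of these matrices, and take them as its directions. This list is $\lambda/2$-spread. The space $W$ has $2^{O(d)}$ elements and contains all diagonal matrices. On $U=W\times W$, take the directions $(av,bv)$ for all $v$ and all $a,b\in F$. They are $\lambda$-spread, since $\lambda/2+1/q\le\lambda$. We write $x=(X,Y)$ for a point of $U$.

For a vertex $S$, let $\Lambda_S(X)$ be the determinant whose $i$th column is column $i$ of $X$ if $S_i=1$, and column $i$ of $I-X$ otherwise. Then $\Lambda_S(\operatorname{diag}S')$ is 1 for $S=S'$ and 0 otherwise. Multilinearity in the columns gives $\sum_S\Lambda_S=1$. Adding $tuu^{\mathsf T}$ to $X$ changes the defining matrix by $t$ times a matrix of rank at most one. So $\Lambda_S$ and all its cofactors have degree 1 along every direction.

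Define $z:U\to F^r$, with $r=O(d)$, as follows. Its coordinates are a basis for the span of the off-diagonal entries of $X$, viewed as linear forms on $W$, the functions $X_{ii}(1-X_{ii})$, and the same functions of $Y$. Thus $z$ vanishes at every point $(\operatorname{diag}S,\operatorname{diag}S')$.

The colours are the cube roots of unity in $F$. Take a binary quadratic form over $F$ that vanishes only at the origin, and substitute $(a^3-1,\ a^2+ab+b^2)$ into it. The result $R(a,b)$ has degree at most 6, and vanishes exactly when $a$ and $b$ are distinct colours. For $f:W\to F$, put
$$\Psi_f(x)=R(f(X),f(Y))\sum_{(S,S')\text{ an edge}}\Lambda_S(X)\Lambda_{S'}(Y).$$

*Tests.* For now we use two tables, $f:W\to F$ and $H:U\times F^r\to F$. The verifier draws $x\in U$, vectors $w,w'\in F^r$, and directions $v$ of $W$ and $v'$ of $U$. It checks that

- (T1) $t\mapsto f(X+tv)$ has degree at most 1;
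- (T2) $H(x,w+w')=H(x,w)+H(x,w')$, and $H(x,cw)=cH(x,w)$ for all $c\ne0$;
- (T3) $t\mapsto H(x+tv',w)$ has degree at most 15;
- (T4) $H(x,w+z(x))-H(x,w)=\Psi_f(x)$.

*Completeness.* Given a proper colouring $(c_S)$, let $f=\sum_Sc_S\Lambda_S$. Using $\sum_S\Lambda_S=1$, write $\Psi_f$ as a form of degree 7 in the $\Lambda_S(X)$ and of degree 7 in the $\Lambda_S(Y)$. The coefficient of $\Lambda_S(X)^7\Lambda_{S'}(Y)^7$ is $\Psi_f(\operatorname{diag}S,\operatorname{diag}S')=0$.

Every other monomial contains two different determinants in the same argument, say $\Lambda_S(X)\Lambda_{S'}(X)$ with $S_i=1$ and $S'_i=0$. Expand both along column $i$. Each term is a product of two cofactors and some $X_{ai}(I-X)_{bi}$. The latter is either $X_{ii}(1-X_{ii})$ or an off-diagonal entry times an affine function. Therefore
$$\Psi_f(x)=\langle h(x),z(x)\rangle\tag{5.2}$$
for some $h:U\to F^r$ of degree 15 along every direction. The tables $f$ and $H(x,w)=\langle h(x),w\rangle$ pass all tests.

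*Soundness.* Suppose that $f$ and $H$ are rejected with probability below $\eta$. Constants in $O(\cdot)$ depend only on $q$.

If (T2) fails at $x$ with probability $\rho<1/10$, then $H(x,\cdot)$ is within $2\rho$ of an additive map. For each $c\neq0$, this map commutes with multiplication by $c$ on a subgroup of density at least $1-5\rho>1/2$, hence everywhere. So it has the form $\langle h(x),\cdot\rangle$. Put $h(x)=0$ at the other points. Then $H$ is within $10\eta$ of $\langle h(x),w\rangle$.

By (T4), equation (5.2) fails on a fraction $O(\eta)$ of the points. If $h$ has degree above 15 on a line, then so does $\langle h,w\rangle$ for at least half of all $w$. By (T3), this happens on a fraction $O(\eta)$ of the lines. By (T1), $f$ has degree above 1 on a fraction at most $\eta$ of the lines.

Apply Markov's inequality and Lemma 3(b). We obtain $f'$ and $h'$ within $O(\sqrt\eta)$ of $f$ and $h$, of degrees 1 and 15 along all but a fraction $O(\sqrt\eta)$ of their directions. For a small enough constant $\eta$, the function $\Psi_{f'}-\langle h',z\rangle$ therefore has degree 17 along at least half of the directions of $U$, and vanishes on more than half of $U$. By Lemma 3(a), it is zero. Evaluating at the edges shows that $S\mapsto f'(\operatorname{diag}S)$ properly colours the non-isolated vertices.

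*One table.* Let $V=U\times F\times F^r$. Its directions are those of $U$, extended in all possible ways, and they are $\lambda$-spread. The intended table
$$\Pi(X,Y,y,w)=yf(X)+\langle h(X,Y),w\rangle$$
has degree 16 along them. The verifier draws $Y_0,y_0,w_0$ independently and runs the tests on
$$\begin{aligned}f(X)&=\Pi(X,Y_0,y_0+1,w_0)-\Pi(X,Y_0,y_0,w_0),\\H(x,w)&=\Pi(x,y_0,w_0+w)-\Pi(x,y_0,w_0).\end{aligned}$$
Each query is uniform in $V$, and the number of queries depends only on $q$. The soundness argument applies to every fixed $(Y_0,y_0,w_0)$. □

### 5.3 A First Gap

We say that the gap $(a,b\mid a_0,b_0)$ is *hard* if, for some constant $\Delta$, a deterministic polynomial-time algorithm maps graphs to $\Delta$-coverable matrices as follows. A 3-colourable graph gives a matrix with an $(a,b)$-tile. Any other graph gives a matrix with no $(a_0,b_0)$-tile.

**Lemma 5.** *The gap $(\alpha,\alpha\mid\alpha_0,\alpha_0)$ is hard for some constants $0<\alpha_0<\alpha<1$.*

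*Proof.* Take the verifier of Lemma 4, and let $\operatorname{Tr}:F\to\mathbb F_2$ be the trace. A *position* is a pair $p=(x,\gamma)\in V\times F$. The *literal* $(p,b)$ asserts that $\operatorname{Tr}(\gamma\Pi(x))=b$. We use three types of random *claims*, each a list of literals.

1. Choose one literal.
2. Choose $x$, a direction $v$, and distinct $t_1,\dots,t_{51}\in F$, and put $x_i=x+t_iv$. Choose $(\gamma_i)$ subject to $\sum_i\gamma_i\pi(t_i)=0$ for all polynomials $\pi$ of degree at most 16. Choose bits $b_i$ with even sum. List the literals $((x_i,\gamma_i),b_i)$.
3. Choose a run of the verifier, with queries $x_1,\dots,x_Q$, and answers $a\in F^Q$. List $((x_i,\gamma),\operatorname{Tr}(\gamma a_i))$ for all $i$ and $\gamma$. The claim is *void* if the run rejects these answers.

Put $C=Qq^{Q+1}$, $K_2=4C$ and $K_1=2^{50}K_2$. The rows of our matrix are indexed by all choices of $K_1$ claims of type 1, $K_2$ claims of type 2, and one claim of type 3. So are the columns. An entry is 0 if either side has a void claim, or if the two sides assert opposite bits at some position. Otherwise it is 1.

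If $G$ is colourable, take the rows and columns all of whose literals hold for the table of Lemma 4. They form an $(\alpha,\alpha)$-tile, where
$$\alpha=2^{-K_1}\,2^{-50K_2}\,q^{-Q}.$$

To describe all tiles, give each position one of the four *states* 0, 1, *row* and *column*. The literal $(p,b)$ is allowed for rows if $p$ has state $b$ or *row*, and for columns if $p$ has state $b$ or *column*. A claim is allowed if it is not void and all its literals are allowed. The rows and columns with only allowed claims form a tile.

Conversely, every nonempty tile lies in one of this form. A position mentioned on both sides carries a single bit, which we take as its state. A position mentioned on one side only gets the state of that side. Each entry involves a bounded number of positions, so random states show that the matrix is $\Delta$-coverable for a constant $\Delta$.

Now suppose that $G$ is not colourable, and fix the states. Let $r_j$ and $c_j$ be the probabilities that a claim of type $j$ is allowed for rows and for columns. Define $e(p)$ to be $1$ in state *row*, $-1$ in state *column*, and 0 otherwise. Define $o(p)$ to be $(-1)^b$ in state $b\in\{0,1\}$, and 0 otherwise. The indicators that $(p,b)$ is allowed on the two sides are
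$$\tfrac12\bigl(1\pm e(p)+(-1)^bo(p)\bigr).$$
Put $\mu=\mathbb Ee$ and $\omega=\mathbb Ee^2$.

*Type 1.* Here $r_1c_1=(1-\mu^2)/4$.

*Type 2.* Write $e_i$ and $o_i$ for the values at $(x_i,\gamma_i)$. Averaging over the bits gives
$$\frac{r_2+c_2}2=2^{-51}\Bigl(1+\mathbb E\prod_io_i+\sum_{I\ne\emptyset,\ |I|\text{ even}}\mathbb E\prod_{i\in I}e_i\Bigr).$$
Each position is uniform, so $\mathbb E\prod_io_i\le1-\omega$. Fix a set $I$ in the sum. It omits some index, because 51 is odd. Expand $e(x,\gamma)=\sum_{a\in F}\hat e_x(a)(-1)^{\operatorname{Tr}(a\gamma)}$. Averaging over $(\gamma_i)$ turns $\prod_{i\in I}e_i$ into
$$\sum_\pi\prod_{i\in I}\hat e_{x_i}(\pi(t_i)),$$
where $\pi$ ranges over the polynomials of degree at most 16 that vanish at $t_j$ for all $j\notin I$.

The term $\pi=0$ is $\prod_{i\in I}\bar e(x_i)$, where $\bar e(x)=\hat e_x(0)$. If the $t_i$ were independent, its mean would be $\mathbb E(T_v\bar e)^{|I|}\le\mu^2+\lambda\omega$, by (5.1). For any fixed $v$ and $(t_i)$, its mean absolute value is at most $\omega$, by Cauchy–Schwarz. Requiring distinct $t_i$ therefore changes its mean by at most $51^2\omega/q\le\lambda\omega$.

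A nonzero $\pi$ can occur only if $|I|\ge35$. In that case choose two disjoint 17-element subsets of $I$. The values on either subset determine $\pi$. By Cauchy–Schwarz and Parseval, the sum of $\prod_{i\in I}|\hat e_{x_i}(\pi(t_i))|$ over *all* $\pi$ of degree at most 16 is bounded by the product of the 34 corresponding norms $\|e(x_i,\cdot)\|_2$. These norms are at most 1, so their product has mean at most $\omega$. Given $x$, $v$ and $(t_i)_{i\in I}$, a fixed nonzero $\pi$ vanishes at an omitted $t_j$ with probability at most $16/(q-51)\le\lambda$. So the nonzero polynomials contribute at most $\lambda\omega$.

Thus each of the fewer than $2^{50}$ sets $I$ contributes at most $\mu^2+3\lambda\omega$, and
$$\sqrt{r_2c_2}\le\frac{r_2+c_2}2\le2^{-50}\bigl(1-\omega/4+2^{49}\mu^2\bigr).$$

*Type 3.* Let $\Pi(x)=a$ if $(x,\gamma)$ has state $\operatorname{Tr}(\gamma a)$ for all $\gamma$, and let $\Pi(x)=0$ if there is no such $a$. With probability at least $1-Qq\omega$, all positions at the queried points have state 0 or 1. An allowed claim must then give the answers of $\Pi$, and these must be accepted. Hence
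$$r_3,c_3\le q^{-Q}(1-\eta+C\omega).$$

Multiplying the three bounds, the square root of the area of the tile is at most
$$\alpha\exp\bigl(-K_1\mu^2/2+K_2(2^{49}\mu^2-\omega/4)-\eta+C\omega\bigr)=\alpha\exp(-\eta).$$
Take $\alpha_0=\alpha\exp(-\eta/2)$. □

### 5.4 Widening the Gap

We will form matrices whose rows and columns are tuples of old rows and old columns. Each new entry will be a fixed monotone function of $c$ old entries. This turns a $\Delta$-coverable matrix into a $(2\Delta)^c$-coverable one. To see this, choose a random subset of the $c$ arguments. If setting them to 1 forces the value 1, draw an independent old tile for each and require membership in all of these tiles. Otherwise take the empty tile.

**Lemma 6.** *Let $(a,b\mid a_0,b_0)$ be hard, with $b_0<b$. Let $0<a_0<a_1<1$ and $0<\theta<1$. Then $(a^K,1-\theta\mid a_1^K,\theta)$ is hard for every sufficiently large constant $K$.*

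*Proof.* Choose $\ell$ and $k$ such that
$$\Pr[\operatorname{Bin}(\ell,b)\ge k]\ge1-\theta\qquad\text{and}\qquad\Pr[\operatorname{Bin}(\ell,b_0)\ge k]<\theta.$$
Let $\mathbf M$ be the old matrix. The new rows are tuples $(x_1,\dots,x_K)$, and the new columns are tuples $(y_1,\dots,y_\ell)$. An entry is 1 if at least $k$ indices $j$ satisfy $\mathbf M(x_i,y_j)=1$ for all $i$. An $(a,b)$-tile of $\mathbf M$ gives an $(a^K,1-\theta)$-tile.

Suppose that $\mathbf M$ has no $(a_0,b_0)$-tile, and let $S$ be a set of new rows of density at least $a_1^K$. We reveal a random column one coordinate at a time. In each step we fix at most one row coordinate, and the density $\rho$ of the remaining slice of $S$ drops by a factor of at most $2K$.

For each free coordinate $i$, let $S_i$ be the set of values that would leave a slice of density at least $\rho/(2K)$. At least half of the current slice lies in $\prod_iS_i$. So some $S_i$ has density at least
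$$\bigl(a_1^K(2K)^{-\ell}/2\bigr)^{1/(K-\ell)},$$
which is at least $a_0$ for large $K$. Choose this $i$, and then reveal $y_j$. With probability less than $b_0$, column $y_j$ is 1 on all of $S_i$; call this a *miss*. Otherwise fix $x_i\in S_i$ with $\mathbf M(x_i,y_j)=0$.

The final slice is nonempty. If there were fewer than $k$ misses, its rows have a 0 in the revealed column. The number of misses is stochastically dominated by $\operatorname{Bin}(\ell,b_0)$. So less than a fraction $\theta$ of the columns are 1 on all of $S$. □

**Lemma 7.** *For every integer $g\ge1$ there is $K\ge2$ such that $(2^{-K},2^{-K}\mid\delta,\delta)$ is hard, where $\delta=4^{-gK}/4$.*

*Proof.* Let $\theta=4^{-g}/4$ and $\alpha_0<\alpha_1<\alpha$. Apply Lemma 6 to the gap of Lemma 5, and transpose. This makes $(1-\theta,\alpha^{K_0}\mid\theta,\alpha_1^{K_0})$ hard for some $K_0$. A second application makes $((1-\theta)^K,1-\theta\mid(2\theta)^K,\theta)$ hard for some $K\ge2$.

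Now replace the columns by $K$-tuples of columns, with entry 1 when all $K$ old entries are 1. A set of tuples of density at least $\theta^K$ has a projection of density at least $\theta$. So $((1-\theta)^K,(1-\theta)^K\mid(2\theta)^K,\theta^K)$ is hard. Finally, $1-\theta\ge1/2$ and $(2\theta)^K\le\delta$. □

### 5.5 From One Tile to a Factorization

A short description needs tiles that cover nearly all the 1s, and so far we have one tile. Let $\mathbf M^{\vee\ell}$ have $\ell$-tuples as rows and columns, with entries $\bigvee_i\mathbf M(x_i,y_i)$. Each tile of $\mathbf M$ gives $\ell$ tiles of this matrix. The next lemma bounds all its tiles, independently of $\ell$.

**Lemma 8.** *Suppose that $\mathbf M$ has no $(\delta,\delta)$-tile, and that at least half of every row and of every column is 0. Then every tile of $\mathbf M^{\vee\ell}$ has area at most $4\delta$.*

*Proof.* We use induction on $\ell$. For $\ell=0$ the only entry is 0. Suppose that a tile for some $\ell\ge1$ has side densities $a$ and $b$ with $ab>4\delta$. Let $a\varphi(x)$ and $b\psi(y)$ be the densities of its slices with first coordinates $x$ and $y$. Then $\mathbb E\varphi=\mathbb E\psi=1$.

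If $\mathbf M(x,y)=0$, the two slices form a tile of $\mathbf M^{\vee(\ell-1)}$, and so $\varphi(x)\psi(y)<1$. Hence $\{\varphi\ge1\}\times\{\psi\ge1\}$ is a tile of $\mathbf M$. By symmetry, assume that $\{\varphi\ge1\}$ has density at most $\delta$.

Let $u=\max\varphi$ and $v=\max\psi$. On at least half of the columns $\psi<1/u$, so $v\ge2-1/u$. On at least half of the rows $\varphi<1/v$. Therefore
$$\delta(u-1)\ge\mathbb E(\varphi-1)_+=\mathbb E(1-\varphi)_+>\frac{1-1/v}2\ge\frac{u-1}{4u}.$$
This forces $u>1/(4\delta)$. But $u\le1/a<1/(4\delta)$, a contradiction. □

**Lemma 9.** *Fix $0<\zeta<1/4$. A randomized polynomial-time algorithm maps $G$ to an $N$-by-$N$ matrix $\mathbf Z$, with $N$ at least the number of vertices, such that the following holds with probability $1-o(1)$.*

1. *If $G$ is 3-colourable, then $|\mathbf Z|\ge N^{2-2\zeta}$, and both $\mathbf Z$ and $\overline{\mathbf Z}$ have Boolean rank at most $N^{2\zeta}$.*
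2. *Otherwise, $\mathbf Z$ has no $s$-by-$s$ tile, where $s=\lceil N^{2\zeta}\rceil$.*

*Proof.* Apply Lemma 7 with $g=\lceil5/\zeta\rceil$. Let $\mathbf M$ be block diagonal, with two copies of the resulting matrix. It is $\Delta$-coverable for a constant $\Delta\ge2$. For colourable $G$ it has a tile of area at least $\sigma=4^{-K-1}$. For other graphs it satisfies the hypotheses of Lemma 8.

The matrix $\mathbf M'=\mathbf M^{\vee\ell}$ is $\Delta\ell$-coverable: choose a coordinate, and then a tile for it. Put
$$\xi=\exp(-\sigma\ell/8),\qquad\beta=1/\log(\Delta\ell).$$
Since $\xi^\beta\to0$ as $\ell\to\infty$, we can fix a constant $\ell$ with $2\xi^\beta\le2^{-3gK}$. In particular, $\xi\le1/2$.

Let $N=2^{gKt}$, where $t$ is least such that $N^\zeta$ exceeds both dimensions of $\mathbf M'$ and the number of vertices. Then $N$ is polynomially bounded. Draw $N$ independent $t$-tuples of rows of $\mathbf M'$ and $N$ independent $t$-tuples of columns, and let
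$$\mathbf Z(x,y)=\bigwedge_{i=1}^t\mathbf M'(x_i,y_i).$$

*Suppose that $G$ is not colourable.* A tile of $\mathbf Z$ projects in each coordinate to a tile $S_i\times S'_i$ of $\mathbf M'$. By Lemma 8, the product of their areas is at most $4^{-gKt}=N^{-2}$. So one of the boxes $\prod_iS_i$ and $\prod_iS'_i$ has density at most $1/N$. A fixed box of this density receives $s$ samples with probability at most $\binom NsN^{-s}\le1/s!$. There are at most $2^{tN^\zeta+1}$ boxes, and a union bound proves the second assertion.

*Suppose that $G$ is colourable.* Call an entry of $\mathbf M'$ *exceptional* if fewer than $\sigma\ell/2$ of its $\ell$ coordinate pairs lie in the large tile of $\mathbf M$. By the Chernoff bound, at most a fraction $\xi$ of the entries are exceptional. A fixed entry of $\mathbf Z$ has more than $\beta t$ exceptional coordinates with probability at most $2^t\xi^{\beta t}\le N^{-3}$. With high probability, no entry has that many.

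Draw a tile of $\mathbf Z$ as a product of $t$ independent tiles of $\mathbf M'$. For each of them, toss a fair coin. On heads, use the large tile of $\mathbf M$ in a random one of the $\ell$ coordinates. On tails, use the distribution that makes $\mathbf M'$ $\Delta\ell$-coverable. Every 1 of $\mathbf Z$ is covered with probability at least
$$2^{-t}(\sigma/2)^t(\Delta\ell)^{-\beta t}=2^{-(2K+5)t}\ge N^{-\zeta}.$$
So some $\lceil3N^\zeta\ln N\rceil$ tiles cover all the 1s.

For each $i$ and each row $x$ of $\mathbf M'$, the entries with $x_i=x$ and $\mathbf M'(x,y_i)=0$ form a tile of $\overline{\mathbf Z}$. These at most $tN^\zeta$ tiles cover $\overline{\mathbf Z}$.

Finally, each entry of $\mathbf Z$ is 1 with probability at least $(1-\xi)^t\ge N^{-\zeta}$. Entries that share neither a row nor a column are independent, so $|\mathbf Z|$ has variance at most $2N^3$. By Chebyshev's inequality, $|\mathbf Z|\ge N^{2-2\zeta}$ with high probability. □

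### 5.6 Proof of Theorem 1

Apply Lemma 9 with $\zeta=\varepsilon/5$. If $|\mathbf Z|<N^{2-2\zeta}$, replace $\mathbf Z$ by a uniformly random matrix. With high probability such a matrix has at least $N^2/4$ ones, and it has no $s$-by-$s$ tile because $N^{2s}2^{-s^2}\to0$. Output $\mathbf A=\mathbf A(\mathbf Z)$, so that $n=4N$. The following statements hold with probability $1-o(1)$.

If $G$ is 3-colourable, (4.1) gives $\operatorname{rank}_B(\mathbf A)\le2N^{2\zeta}+2\le n^\varepsilon$. By Lemma 1, an exact factorization of this order costs $O(N^{1+2\zeta})\le n^{1+\varepsilon}$ bits.

Otherwise, Lemma 2 applies with $p=N^{-2\zeta}$ and $s\le2N^{2\zeta}$. Every factorization then costs at least $N^{3/2-4\zeta}/32\ge n^{3/2-\varepsilon}$ bits.

The ratio between the two cases is $n^{1/2-2\varepsilon}$. As $\varepsilon$ is arbitrary, the claim about approximation follows. □

## 6 When One Factor Matrix Is Given

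We return to the setting of Miettinen and Vreeken. In Red-Blue Set Cover we are given red elements, blue elements, and a family of sets. We seek a subfamily that covers all blue elements and as few red elements as possible.

**Theorem 3** (Dinur and Safra, 2004; see Carr et al., 2000). *For every $\varepsilon>0$, it is NP-hard to approximate the optimum of Red-Blue Set Cover instances of size $s$ within $2^{(\log s)^{1-\varepsilon}}$.*

**Theorem 4.** *Fix any of the six encodings and any $\varepsilon>0$. Given an $n$-by-$m$ matrix $\mathbf A$ and an $n$-by-$k$ matrix $\mathbf B$, it is NP-hard to approximate $\min_{\mathbf C}L(\mathbf A,\mathbf B,\mathbf C)$ within $2^{(\log nm)^{1-\varepsilon}}$.*

*Proof.* Take an instance of size $s$ with $k$ sets and optimum $\mathrm{opt}$. We may assume $1\le\mathrm{opt}\le s$. As in Miettinen (2008), we make blue elements expensive by copying them. Create one row for each red element, $s$ rows for each blue element, and $s$ padding rows. The columns of $\mathbf B$ are the incidence vectors of the sets, with 0s on the padding. The matrix $\mathbf A$ has $m=kn$ equal columns, with 1s exactly on the blue rows.

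Using an optimal subfamily in every column gives $m\cdot\mathrm{opt}$ errors. The rows of $\mathbf C$ are then constant, so the factors cost $O(kn+k\log m)$ bits. The total is $O(m\cdot\mathrm{opt}\cdot\log m)$.

For any $\mathbf C$, each column of $\mathbf P$ misses a blue element or covers at least $\mathrm{opt}$ red ones. So $|\mathbf E|\ge m\cdot\mathrm{opt}$. The blue and padding rows make the other three terms of $d(\mathbf A,\mathbf P)$ at least $ms$. By Lemma 1, $L\ge m\cdot\mathrm{opt}$.

A $\rho$-approximation of the description length thus gives an $O(\rho\log s)$-approximation of $\mathrm{opt}$. Since $nm$ is polynomial in $s$, Theorem 3 with $\varepsilon/2$ completes the proof. □

## 7 Discussion

Theorem 1 uses the encodings only through Lemma 1. It therefore holds for every score with those two bounds, such as the score $|\mathbf B|+|\mathbf C|+|\mathbf E|$ of PaNDa (Lucchese et al., 2010).

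The theorem has limits. Its reduction is randomized, through the sampling in Section 5.5 and the replacement step in Section 5.6. Its constants are very large, and it says nothing against heuristics on typical data. It also concerns the description length, and does not by itself show that the optimal order alone is hard to estimate.

We do not know whether the exponent $1/2$ is optimal, since Proposition 1 gives only the exponent 1. The value $1/2$ comes from Lemma 2. Allowing $D$ errors per row costs about $ND$ bits and leaves a lower bound of about $N^2/D$ on the factors, and these terms balance at $D=\sqrt N$.

## 8 Conclusion

We showed that the shortest description of a Boolean matrix, with no factor and no order given, cannot be approximated within $n^{1/2-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds for all six encodings of Miettinen and Vreeken. With one factor matrix given, all six are NP-hard to approximate within an almost polynomial factor. Derandomizing the main reduction and finding the correct exponent remain open.
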